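# An Asymptotically Sharp Limit on Non-Identical Sampling Rates in Asynchronous Power Control of Multi-Microgrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microgrids (MGs) that share a dispatch task rarely share a sampling rate. The asynchronous algorithm of Wang, Mei, Liu, Yi and Cao is intended for this situation, but its convergence theorem activates all MGs with equal probability. This paper determines how far that assumption can be relaxed when activations are independent and random and there is no delay. Let $r>1$ bound the ratio of the rates, and let $\eta$ be the common relaxation parameter. For every $\eta>4/r$, $\eta\ne1$, we construct a network of maximum degree five on which the algorithm almost surely fails to reach the primal-dual optimum, from almost every initial state. The costs are strictly convex but nearly linear, and the step sizes satisfy the original conditions. Conversely, under those conditions, the algorithm converges almost surely on every nondegenerate problem if $\eta\le4/(r+13)$. The critical relaxation is therefore $(4+o(1))/r$. We also show that on every connected graph with $n$ MGs, suitable rates, costs and step sizes defeat any $\eta>16/(1+\sqrt n)$, $\eta\neq1$. Finally, the restriction on the rates disappears if the step sizes are small enough relative to the cost curvature.

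**Index Terms**—Asynchronous control, distributed power control, non-identical sampling rates, operator splitting, Lyapunov exponent.

## I. Introduction

Distributed control of MGs faces two kinds of asynchrony: messages arrive late, and controllers run at different rates. This paper addresses the second kind.

Wang et al. [1] propose an asynchronous distributed algorithm for power dispatch (ASDPD). It is a randomized block version of a primal-dual splitting of Condat–Vũ type [2], [3]. All MGs use the same relaxation $\eta$, so none needs to know how fast the others are. Unequal sampling rates motivate the design and appear in its simulations. The convergence theorem [1, Theorem 3], however, assumes uniform activation. At zero delay it admits every $\eta\le1$, and up to almost $2$ for small step sizes.

Existing treatments of unequal activation probabilities fall roughly into two categories. In the first, the probabilities enter the algorithm. ARock [4] divides the step of block $i$ by $np_i$, where $p_i$ is its probability, and [5] uses agent-dependent relaxations in the same spirit. Stochastic primal-dual methods [6], [7] tie their extrapolation or step sizes to the sampling law. In the second category, the iteration is monotone in a block-diagonal metric, which can be reweighted to absorb any probabilities [8], [9]. As observed in [9], the Condat–Vũ metric is not of this form. ASDPD with unequal rates belongs to neither category.

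Closest to our question, [10, Theorem 3] states a sufficient bound proportional to $n\min_ip_i$ for a related game algorithm. It is obtained by appeal to [4], whose updates are rescaled, and its necessity is not examined there. The later improvement of ARock in [11] concerns delays, and the nonconvergent example in [12] relies on outdated dual information. To our knowledge, two issues remain open: whether unequal rates alone can destabilize ASDPD, and how large a disparity it tolerates.

We address both for independent random activations without delay. The contributions are as follows.

- For every rate ratio $r>1$ and every $\eta>4/r$, $\eta\ne1$, we construct an admissible instance on which ASDPD fails with probability one (Theorem 3). With a larger threshold, such instances exist on every connected graph (Theorem 2). The examples have nearly linear costs and small step sizes.
- We prove almost sure convergence on nondegenerate problems for $\eta\le4/(r+1+12\rho)$, where $\rho\in(0,1)$ measures the step sizes (Theorem 5). Thus the largest tolerable rate ratio is $4/\eta$, up to an additive constant.
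- We give a condition on the step sizes under which arbitrary rates are tolerated (Theorem 6).

The remainder is arranged as follows. Section II collects notation and known facts, and Section III states the model. Section IV derives an instability criterion, which Section V applies to two families of networks. Section VI proves the convergence results. Section VII concludes.

## II. Notations and Preliminaries

*Notations:* The communication graph on $\mathcal N=\{1,\dots,n\}$, $n\ge2$, is connected, undirected and unweighted. Its Laplacian is $L$, with largest eigenvalue $\lambda$. Recall that $\lambda$ is at least the maximum degree plus one. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|w\|_\Phi^2=w^{T}\Phi w$. The coordinate vectors are $e_i$, and $I_F=\sum_{i\in F}e_ie_i^T$. Positive constants $c,C$ may change from line to line.

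*Preliminaries:* We use four known facts.

**(P1)** For i.i.d. matrices $M_{i_k}$ from a finite set, $k^{-1}\log\|M_{i_k}\cdots M_{i_1}\|$ converges almost surely to the Lyapunov exponent $\Lambda=\lim_k k^{-1}\mathbb E\log\|M_{i_k}\cdots M_{i_1}\|$ [13].

**(P2)** If these matrices are affine in a parameter $a$, then $\limsup_{a\downarrow0}\Lambda(a)=\Lambda(0)$. Indeed, along $k=2^j$, $\Lambda$ is a decreasing limit of subharmonic functions of $a\in\mathbb C$, so it is subharmonic, as in [14]. A segment is non-thin at its endpoint [15, Theorem 3.8.3], which gives the claim.

**(P3)** The eigenvalues of a symmetric matrix that is affine in a real parameter can be labeled analytically. The spectral projection of a group of eigenvalues separated from the others is analytic [16, Chapter II].

**(P4)** For some $c_0>0$, there are arbitrarily large 3-regular graphs whose second smallest Laplacian eigenvalue is at least $c_0$ [17].

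## III. Dispatch With Non-Identical Rates

### A. Economic dispatch model

With $a_i,b_i>0$ and $\Omega_i=[\underline P_i,\overline P_i]$, $\underline P_i<\overline P_i$, the problem is

$$\min_{P\in\Omega}\ \sum_i\Big(\tfrac12a_iP_i^2+b_iP_i\Big)\quad\text{s.t.}\quad \sum_iP_i=\sum_iP_i^d, \tag{1}$$

where $\Omega=\prod_i\Omega_i$. Let $A=\operatorname{diag}(a_i)$. Denote the solution by $P^*$ and the multiplier by $\mu^*$.

**Assumption 1** (Nondegeneracy). Problem (1) is feasible, the set $F=\{i:\underline P_i<P_i^*<\overline P_i\}$ is nonempty, and $a_iP_i^*+b_i+\mu^*\ne0$ for $i\notin F$.

This excludes at most $2n$ feasible values of the total demand, namely the breakpoints of the aggregate supply curve. We call the MGs in $F$ *marginal*.

### B. Asynchronous algorithm

For $w=(\mu,z,P)\in\mathbb R^{3n}$, define $d(w)=(x,y,q)$ by

$$\begin{aligned}
x&=\sigma_\mu\big(L(z-\mu)+P-P^d\big),&\nu&=\mu+2x,\\
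y&=-\sigma_zL\nu,& q&=\mathcal P_\Omega\big(P-\sigma_g(AP+b+\nu)\big)-P,
\end{aligned}\tag{2}$$

where $\mathcal P_\Omega$ is the projection. Let $E_i$ retain the three coordinates of MG $i$ and set the others to zero. Without delay, ASDPD is

$$w_{k+1}=w_k+\eta E_{i_k}d(w_k).\tag{3}$$

The indices $i_k$ are i.i.d. with probabilities $p_i=\pi_i/\sum_j\pi_j$, where the rates satisfy $\pi_i\in[1/r,1]$. Independent Poisson clocks produce this model. The case $r=1$ is the one analyzed in [1].

Put

$$\Phi=\begin{bmatrix}\sigma_\mu^{-1}I&L&I\\L&\sigma_z^{-1}I&0\\I&0&\sigma_g^{-1}I\end{bmatrix},\qquad \zeta=\min\Big\{\frac1{\lambda^2},\frac{a_{\min}}{a_{\max}^2}\Big\}.$$

For $\rho\in(0,1)$, the step sizes are *$\rho$-admissible* if $\Phi\succeq\kappa I$ with $\kappa=1/(2\rho\zeta)$. The condition on $\sigma_\mu,\sigma_z,\sigma_g$ in [1] is exactly $\rho$-admissibility for some $\rho$. Since $\lambda\ge2$, it implies

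$$\sigma_\mu,\sigma_z,\sigma_g\le1/\kappa,\qquad \lambda/\kappa\le\rho,\qquad a_{\max}/\kappa\le2\rho.\tag{4}$$

**Definition 1.** ASDPD *converges* if the event $(\mu_k,P_k)\to(\mu^*\mathbf 1,P^*)$ has probability one for every $w_0$. It *fails* if this event has probability zero for Lebesgue-almost every $w_0$. The *critical relaxation* $\eta^*(r,\rho)$ is the largest number such that every smaller $\eta>0$ gives convergence for all graphs, all problems satisfying Assumption 1, all $\rho$-admissible step sizes and all rates in $[1/r,1]$.

The zeros of $d$ are the points $w^*=(\mu^*\mathbf1,z^*,P^*)$ with $Lz^*=P^d-P^*$. From now on, $w=(\mu,z,P)$ and $\nu$ denote deviations from one such point. Under Assumption 1, near the equilibrium, (2) becomes

$$\begin{aligned}
x&=\sigma_\mu\big(L(z-\mu)+P\big),\qquad \nu=\mu+2x,\qquad y=-\sigma_zL\nu,\\
q_i&=-\sigma_g(a_iP_i+\nu_i)\ \ (i\in F),\qquad q_i=-P_i\ \ (i\notin F).
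\end{aligned}\tag{5}$$

We denote the linear iteration (3), (5) by $\Sigma_F$. It preserves the subspace $\{P_i=0,\ i\notin F\}$.

## IV. Instability Analysis

In this section, we write $\Sigma_F$ as a system of weakly damped oscillators and compare their damping with the energy injected by random activation. The averaging technique is classical for small-noise Lyapunov exponents; see [18] and, for products of random matrices, [19].

### A. Algorithm reformulation

Given a graph, a nonempty set $F$ and $a\in(0,1]$, consider the data

$$a_i=a,\quad P_i^d=1,\quad (b_i,\Omega_i)=\begin{cases}(2,[0,2]),&i\in F,\\(1,[0,1]),&i\notin F.\end{cases}\tag{6}$$

Then $P^*=\mathbf1$ and $\mu^*=-2-a$. The cheap units run at capacity, and Assumption 1 holds with marginal set $F$. Here $\zeta=\lambda^{-2}$, so the step sizes are $\rho$-admissible whenever

$$\sigma_\mu,\sigma_z,\sigma_g<\big(\lambda^2/(2\rho)+\lambda+1\big)^{-1}.\tag{7}$$

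Let $\Pi=\operatorname{diag}(\pi_i)$ and $H=\Pi^{1/2}L\Pi^{1/2}$. Define

$$S_i=\sigma_zHe_ie_i^TH+\sigma_g\pi_i^2I_Fe_ie_i^T,\qquad S=\sum_iS_i=\sigma_zH^2+\sigma_g\Pi^2I_F.$$

The kernel of $H$ is spanned by a positive vector, so $S\succ0$. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $S$, with eigenvalues $\omega_1^2\le\dots\le\omega_n^2$ and $\omega_j>0$. Set

$$\gamma_j=\tfrac12v_j^THv_j+\omega_j^2v_j^T\Pi^{-1}v_j,\qquad
B^i_{jl}=\frac1{\pi_i}\begin{bmatrix}0&\omega_lv_j(i)v_l(i)\\-v_j^TS_iv_l/\omega_j&0\end{bmatrix}.$$

For a probability vector $s\in\mathbb R^m$, with $j,l$ ranging over $1,\dots,m$, define

$$R_i(s)=\sum_{j,l}\|B^i_{jl}\|^2s_l-\sum_{j<l}\|B^i_{jl}+(B^i_{lj})^T\|^2s_js_l-\frac14\sum_j\|B^i_{jj}+(B^i_{jj})^T\|^2s_j^2,\tag{8}$$

$$\Gamma(s)=\frac\eta4\sum_{i=1}^n\pi_iR_i(s)-\sum_{j}\gamma_js_j.\tag{9}$$

Write $b_{jl}=\|B^i_{jl}\|$. The Cauchy–Schwarz inequality gives

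$$(b_{jl}+b_{lj})^2s_js_l\le(b_{jl}^2s_l+b_{lj}^2s_j)(s_j+s_l).$$

Hence each unordered pair contributes a nonnegative amount to (8), and so does each diagonal index. Using also $(b_{jl}+b_{lj})^2\le2b_{jl}^2+2b_{lj}^2$, we have

$$R_i(s)\ge0,\qquad R_i(s)\ge\sum_{j,l}\|B^i_{jl}\|^2s_l(1-2s_j).\tag{10}$$

### B. An instability criterion

**Lemma 1.** Let $r>1$, $\eta>0$, $\eta\ne1$ and $1\le m<n$. Suppose that

1. $\omega_m<\omega_{m+1}$;
2. $\sum_{j\le m}v_j(i)^2>0$ for every $i$;
3. $\Gamma(s)>0$ for every probability vector $s$ and every choice of the eigenbasis.

Then, after an arbitrarily small change of $\sigma_g$ and of $\pi$ within $[1/r,1]^n$, there are arbitrarily small $\sigma_\mu,a>0$ for which ASDPD fails on (6).

*Proof.* **Step 1: Removing resonances.** Consider the product of $\sum_jk_j\omega_j$ over all $k\in\mathbb Z^n$ with $0<\sum_j|k_j|\le4$. It is invariant under permutations and sign changes of the $\omega_j$, so it is a symmetric polynomial in the $\omega_j^2$. As $S$ is similar to $\sigma_z(\Pi L)^2+\sigma_g\Pi^2I_F$, it is a polynomial in $(\pi,\sigma_g)$.

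This polynomial is not identically zero. To see this, take $\pi_i=t^i$ with $t$ small. Proper principal submatrices of $L$ are positive definite. By the min-max principle, the $j$th largest eigenvalue of $H$ is therefore of exact order $t^j$ for $j<n$. The last eigenvalue is zero. Taking $\sigma_g$ small then gives $\omega_{j+1}>4\omega_j>0$ for all $j$, and no factor vanishes.

Conditions 1)–3) persist under small perturbations, because limits of orthonormal eigenbases are orthonormal eigenbases. We may thus assume that no factor vanishes.

**Step 2: A positive exponent at $a=0$.** Work on the invariant subspace $\{P_i=0,\ i\notin F\}$. Put $\sigma_\mu=\epsilon^2$, $\xi=\mu/\epsilon$ and $u=Lz+P$. The map $w\mapsto(\xi,u)$ is onto $\mathbb R^{2n}$. By (5), activating MG $i$ gives

$$\begin{aligned}
\Delta\xi&=\eta e_ie_i^T(\epsilon u-\epsilon^2L\xi),\\
\Delta u&=-\eta\pi_i^{-1}\Pi^{-1/2}S_i\Pi^{-1/2}(\epsilon\xi+2\epsilon^2u-2\epsilon^3L\xi).
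\end{aligned}$$

Use the planar coordinates $X_j=(v_j^T\Pi^{-1/2}\xi,\ v_j^T\Pi^{1/2}u/\omega_j)$. The update matrix becomes

$$M_i=I+\eta\epsilon B^i+\eta\epsilon^2C^i+O(\epsilon^3),$$

where $B^i$ has the blocks $B^i_{jl}$. The matrix $J=\sum_i\pi_iB^i$ is block diagonal and generates a rotation of $X_j$ with frequency $\omega_j$. The $j$th diagonal block of $\sum_i\pi_iC^i$ is

$$-\operatorname{diag}\big(v_j^THv_j,\ 2\omega_j^2v_j^T\Pi^{-1}v_j\big),$$

whose trace is $-2\gamma_j$.

Now replace $X_l$ by $\delta X_l$ for $l>m$, with $\delta>0$ to be chosen. For $j\le m<l$, this multiplies block $(j,l)$ by $\delta^{-1}$ and block $(l,j)$ by $\delta$. Other blocks, and $J$, are unchanged. In the new coordinates, for $\|X\|=1$,

$$\sum_i\pi_i\log\|M_iX\|=\eta\epsilon^2\mathcal Q(X)+O(\epsilon^3),$$

$$\mathcal Q(X)=\sum_i\pi_i\Big(X^TC^iX+\tfrac\eta2\|B^iX\|^2-\eta(X^TB^iX)^2\Big).$$

The first-order term vanishes because $J$ is skew-symmetric.

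Let $\overline{\mathcal Q}$ be the average of $\mathcal Q$ over independent uniform rotations of the $n$ planes, and put $s_j=\|X_j\|^2$. The diagonal blocks of $B^i$ are traceless, so the terms of $X^TB^iX$ indexed by distinct pairs $j\le l$ are uncorrelated. It follows that $\overline{\mathcal Q}$ is given by (8)–(9), with all $n$ modes and the rescaled blocks.

Let $t=\sum_{l>m}s_l$ and $\Gamma_0=\min\Gamma>0$. The damping terms and the terms with both indices at most $m$ together contribute at least $\Gamma_0-Ct$. The terms of (8) with both indices above $m$ contribute a nonnegative amount. A pair $j\le m<l$ contributes to (8) at least

$$\delta^{-2}b_{jl}^2s_l(1-s_j)-2b_{jl}b_{lj}s_l,$$

where the $b$'s are the unscaled norms and $1-s_j\ge t$. By condition 2), for each $l>m$ there are $i$ and $j\le m$ with $v_j(i)v_l(i)\ne0$, and hence $B^i_{jl}\ne0$. Therefore

$$\overline{\mathcal Q}\ge\Gamma_0-Ct+c\delta^{-2}t^2,$$

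with $c,C$ independent of $\delta$. Fix $\delta$ so small that $\overline{\mathcal Q}\ge\Gamma_0/2$ on the unit sphere.

The polynomial $\mathcal Q$ has degree four. In complex coordinates, each monomial of $\mathcal Q-\overline{\mathcal Q}$ is an eigenfunction of differentiation along $\dot X=JX$. Its eigenvalue is nonzero by Step 1. Hence there is a real polynomial $\psi$ whose derivative along this flow is $\overline{\mathcal Q}-\mathcal Q$. For $f(X)=\log\|X\|+\epsilon\psi(X/\|X\|)$ we obtain, uniformly in $X\ne0$,

$$\sum_i\pi_i\big(f(M_iX)-f(X)\big)\ge\eta\epsilon^2\Gamma_0/2-O(\epsilon^3).$$

For small $\epsilon$, the expected log-norm thus grows linearly. So $\Sigma_F$ has a positive Lyapunov exponent at $a=0$. By (P2), the same holds for some arbitrarily small $a>0$.

**Step 3: Returning to the constrained iteration.** By (P1), for almost every activation sequence, the matrix products of $\Sigma_F$ grow exponentially from every starting time $k_0$. Fix such a sequence. Let $\mathcal S_{k_0}$ be the subspace of states at time $k_0$ whose $(\mu,P)$ components remain bounded under $\Sigma_F$.

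Along such a trajectory, an update multiplies $Lz$ by $I-2\eta\sigma_z\sigma_\mu Le_ie_i^TL$ and adds a bounded vector. This matrix is nonexpansive for small $\sigma_\mu$. Hence $Lz_k=O(k)$ and $z_k=O(k^2)$. Exponential growth therefore forces $\mathcal S_{k_0}$ to be a proper subspace.

Suppose that $(\mu_k,P_k)\to0$ in the constrained iteration. Then $x_{i_k}(w_k)\to0$, so the argument of the activated projection approaches its equilibrium value. That value is not an endpoint of $\Omega_{i_k}$. The iteration thus coincides with $\Sigma_F$ from some time $k_0$ onward, and $w_{k_0}\in\mathcal S_{k_0}$.

Each update (3) is piecewise affine with finitely many pieces. As $\sigma_\mu,a\to0$, the determinant of each piece tends to $1$ or $1-\eta$. For small $\sigma_\mu,a$, preimages of null sets are consequently null. For our fixed sequence, the convergent initial states form a null set. Fubini's theorem completes the proof. ∎

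## V. Divergent Networks

In this section, we apply Lemma 1 first with one oscillation mode and then with many.

### A. An arbitrary communication graph

**Theorem 2.** Take any connected graph with $n\ge2$ MGs, any $\rho\in(0,1)$ and any $r>1$. If $\eta\ne1$ and

$$\eta>\frac8r\cdot\frac{n-1+r^2}{n-1+r},\tag{11}$$

then ASDPD fails for some problem (6), some $\rho$-admissible step sizes and some rates in $[1/r,1]$. For $r=1+\sqrt n$, condition (11) reads $\eta>16/(1+\sqrt n)$.

*Proof.* Take $F=\{g\}$, $\pi_g=1/r$, all other rates equal to $1$, and $m=1$. Fix $\sigma_z$ satisfying (7) and let $\sigma_g\downarrow0$.

By (P3), $v_1=v^0+O(\sigma_g)$, where $v^0$ is the unit vector along $\Pi^{-1/2}\mathbf1$. Conditions 1) and 2) of Lemma 1 follow. Moreover, $\omega_1^2$ has exact order $\sigma_g$, while $v_1^THv_1$ and $\|Hv_1\|^2$ are $O(\sigma_g^2)$. Hence $v_1^TS_gv_1=(1+o(1))\omega_1^2$, and

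$$\gamma_1=\omega_1^2\Big(\frac{n-1+r^2}{n-1+r}+o(1)\Big),$$

$$R_g(1)=\frac{r^2}2\Big(\omega_1v_1(g)^2+\frac{v_1^TS_gv_1}{\omega_1}\Big)^2\ge\frac{r^2\omega_1^2}2(1-o(1)).$$

The other $R_i$ are nonnegative, so (11) gives $\Gamma(1)>0$ for small $\sigma_g$. Lemma 1 applies. For $r=1+\sqrt n$, the second fraction in (11) equals $2$. ∎

For example, $\eta=0.8$ can fail on any network of 400 MGs with rate ratio at most 21.

**Remark 1.** The multiplier and the marginal generator form an oscillator of frequency $\omega$. The extrapolation $\nu=\mu+2x$ damps it at a rate of about $\omega^2$ when the fast MGs dominate. The irregular updates of the slow generator contribute $\eta r\omega^2/4$ through the first sum in (8). With one mode, the last sum cancels half of this gain. The next construction makes the cancellation negligible by spreading the injected energy over many modes.

### B. A ring of clusters

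**Theorem 3.** Let $r>1$, $\rho\in(0,1)$ and $\eta>4/r$, $\eta\ne1$. Then ASDPD fails for some problem (6) on a graph of maximum degree five, with $\rho$-admissible step sizes and rates in $[1/r,1]$.

*Proof.* Choose $m$ such that

$$\frac{\eta r}4\Big(1-\frac4m\Big)>1.\tag{12}$$

Take an $N$-vertex graph from (P4), a vertex $o$ of it, and a vertex $g$ farthest from $o$. Take a cycle of length $m\ell$, and identify every $\ell$th vertex with the vertex $o$ of a separate copy of this graph. We call the $m$ copies *clusters*. The maximum degree is five, so $\lambda\le10$ and $H\preceq10I$.

Let $F$ consist of the $m$ copies of $g$. Give them rate $1/r$, and give every other MG rate $1$. Fix $\sigma_z$ satisfying (7) with $\lambda=10$. With $\beta=\sigma_g/r^2$, we have

$$S=\sigma_zH^2+\beta I_F.$$

We take $\ell$ large, then $N$ sufficiently large depending on $\ell$, and then $\beta\in[\ell^{-1/2},2\ell^{-1/2}]$. Constants below may depend on $r,m,\sigma_z,c_0$, but not on $\ell,N,\beta$.

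Write $v=\Pi^{-1/2}\phi$. Then $v^THv=\phi^TL\phi$ and $\|\phi\|^2\le\|v\|^2\le r\|\phi\|^2$. Let $h_1\le\dots\le h_n$ be the eigenvalues of $H$.

**Step 1: There are $m$ slow modes.** Let $\phi$ equal a constant $t_c$ on cluster $c$ and interpolate linearly along the cycle. Then

$$\phi^TL\phi\le4\|t\|^2/\ell,\qquad \|v\|^2\ge N\|t\|^2,\qquad \|I_Fv\|^2=r\|t\|^2.$$

The min-max principle and $H^2\preceq10H$ give

$$h_m\le\frac4{\ell N},\qquad \omega_m^2\le\frac{40\sigma_z}{\ell N}+\frac{\beta r}N.\tag{13}$$

If instead $\phi$ has mean zero on each cluster, its squared norm on the clusters is at most $\phi^TL\phi/c_0$. At a cycle vertex, $\phi(i)^2\le2\phi(o)^2+2\ell\,\phi^TL\phi$, where $o$ is the nearest junction. Thus $\|v\|^2=O(\ell^2)\phi^TL\phi$, and $h_{m+1}\ge c\ell^{-2}$. For large $N$,

$$\omega_{m+1}^2\ge\sigma_zh_{m+1}^2>2\omega_m^2\quad\text{for all }\beta\in[0,2\ell^{-1/2}].\tag{14}$$

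This proves condition 1) of Lemma 1.

**Step 2: The slow modes have little consensus damping.** Let $Q$ be the spectral projection of $H$ onto $h_{m+1},\dots,h_n$. We first show that

$$\|H^{-3/2}Qe_g\|=O(1),\qquad g\in F.\tag{15}$$

Let $H_0$ be the analogue of $H$ for an isolated cluster. Its nonzero eigenvalues lie in $[c_1,10]$, where $c_1=c_0/r$. The component of $e_g$ in its kernel has squared norm at most $r/N$.

Fix $k$. For large $N$, the distance from $g$ to $o$ exceeds $k$, so $(I-H/10)^ke_g=(I-H_0/10)^ke_g$. The component of $e_g$ on eigenvalues of $H$ at most $c_1/2$ therefore has squared norm at most

$$(1-c_1/20)^{-2k}\big(r/N+(1-c_1/10)^{2k}\big).$$

Choosing $k$ and then $N$ large makes this at most $\ell^{-6}$. Since $h_{m+1}^{-3}=O(\ell^6)$, (15) follows.

For $j\le m$, the eigenvalue equation gives $(\sigma_zH^2-\omega_j^2)Qv_j=-\beta QI_Fv_j$. Also, $\|I_Fv_j\|^2\le\omega_j^2/\beta=O(1/N)$. By (14) and (15),

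$$\|H^{1/2}Qv_j\|\le\frac{2\beta}{\sigma_z}\|H^{-3/2}QI_Fv_j\|=O(\beta/\sqrt N).$$

Since $h_m\le4\beta^2/N$, every unit vector $v$ in $\mathcal V=\operatorname{span}(v_1,\dots,v_m)$ satisfies

$$v^THv=O(\beta^2/N),\qquad\|Hv\|^2=O(\beta^2/N).\tag{16}$$

**Step 3: Estimating the coefficients.** Take a unit $v\in\mathcal V$, and let $t_c$ be the mean of $\phi$ on cluster $c$. Then $|t_c|\le N^{-1/2}$. By (16) and (P4), on this cluster $\phi$ differs from $t_c$ by $O(\beta/\sqrt N)$ in norm. On the cycle, $|\phi(i)|=O((1+\beta\sqrt\ell)/\sqrt N)=O(N^{-1/2})$. Hence $1=N\|t\|^2+O(\ell/N)$, and for large $N$,

$$\|I_Fv\|^2=\frac rN(1+O(\beta)).$$

The $m\times m$ matrix $U_{gj}=\sqrt{N/r}\,v_j(g)$, $g\in F$, thus satisfies $U^TU=I+O(\beta)$. It also satisfies $UU^T=I+O(\beta)$, because it is square. With $\omega^2=\beta r/N$, (16) yields

$$\omega_j^2=\omega^2(1+O(\beta)),\quad\gamma_j=\omega^2(1+O(\beta)),\quad v_j^TS_gv_l=\omega^2(U_{gj}U_{gl}+O(\beta)).$$

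The upper right entry of $B^g_{jl}$ is $O(\omega/N)$. Consequently,

$$\sum_{g\in F}\pi_g\|B^g_{jl}\|^2=r\omega^2\big(G_{jl}+O(\beta)\big),\qquad G_{jl}=\sum_{g\in F}U_{gj}^2U_{gl}^2,\tag{17}$$

and $\sum_jG_{jl}=1+O(\beta)$.

**Step 4: Each slow mode is spread over the ring.** Consider an eigenvalue $h\le h_m$ of $H$, so that $L\phi=h\Pi^{-1}\phi$. Suppose $\phi(o)=0$ at some junction. Let $\phi'$ be the restriction of $\phi$ to that cluster, and let $L_0$ be the cluster Laplacian. The eigenvalue equations at the vertices other than $o$ give $\phi'^TL_0\phi'\le hr\|\phi'\|^2$.

On the other hand, let $t$ be the mean of $\phi'$. Since $\phi'(o)=0$, we have $t^2\le\|\phi'-t\mathbf1\|^2$. Then (P4) gives $\phi'^TL_0\phi'\ge c_0\|\phi'\|^2/(N+1)$. For $\ell>8r/c_0$, these two bounds and (13) force $\phi'=0$.

An eigenvector that vanishes at two adjacent cycle vertices therefore vanishes everywhere, by applying the eigenvalue equation successively around the cycle. Thus $h$ has multiplicity at most two.

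Now use (P3) and (14). At $\beta=0$, no three of the lowest $m$ eigenvalue branches of $S$ coincide. The projection onto $\mathcal V$ then has positive diagonal, since its range contains $\Pi^{-1/2}\mathbf1$. By analyticity, both properties hold for all but finitely many $\beta\in[0,2\ell^{-1/2}]$. Choose $\beta\ge\ell^{-1/2}$ outside this exceptional set. This gives condition 2).

Rotation of the ring commutes with $S$ and acts transitively on $F$. The diagonal of the projection onto any eigenspace is therefore constant on $F$. Each slow eigenspace has dimension at most two, so in any eigenbasis

$$U_{gj}^2\le2/m+O(\beta),\qquad G_{jl}\le2/m+O(\beta).$$

**Step 5: Comparing gain and damping.** Apply the second bound in (10) for $i\in F$ and the first for $i\notin F$. By (17),

$$\begin{aligned}
\Gamma(s)&\ge\omega^2\Big[\frac{\eta r}4\sum_{j,l}G_{jl}s_l(1-2s_j)-1-O(\beta)\Big]\\
&\ge\omega^2\Big[\frac{\eta r}4\Big(1-\frac4m\Big)-1-O(\beta)\Big].
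\end{aligned}$$

For large $\ell$, this is positive by (12), and $\sigma_g=r^2\beta$ satisfies (7). Lemma 1 completes the proof. ∎

## VI. Convergence Analysis

In this section, we show that the constant $4$ in Theorem 3 cannot be reduced. We first treat the linear iteration and then the capacity constraints. Subsections A and B assume $\rho$-admissible step sizes, rates in $[1/r,1]$, and

$$0<\eta\le\frac4{r+1+12\rho}.\tag{18}$$

### A. Stability of the linear iteration

For any $F\subseteq\mathcal N$, let $Z_F$ be the set of equilibria of $\Sigma_F$. By (5), it consists of the constant shifts of $z$ if $F\ne\emptyset$. If $F=\emptyset$, it consists of the constant shifts of both $\mu$ and $z$. A superscript $+$ denotes the value after one random update.

**Lemma 4.** For every $F\subseteq\mathcal N$, there are $c>0$ and a positive semidefinite quadratic form $W_F$ with kernel $Z_F$ such that $\mathbb EW_F(w^+)\le(1-c)W_F(w)$ under $\Sigma_F$.

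*Proof.* First suppose that $P_i=0$ for $i\notin F$. Put $\alpha=\eta/2$, $D_i=x_i^2/\sigma_\mu$ and $D_i'=y_i^2/\sigma_z+q_i^2/\sigma_g$. Write $\Delta_i$ for the increment when MG $i$ is activated. Define

$$V_0=\sum_i\frac1{2\pi_i}\Big(\frac{\mu_i^2}{\sigma_\mu}+\frac{z_i^2}{\sigma_z}+\frac{P_i^2}{\sigma_g}\Big),\qquad V_1=\frac{\|\nu\|^2-\|\mu\|^2}{4\sigma_\mu}+\frac12P^TAP.$$

Using $Lz+P=x/\sigma_\mu+L\mu$, we get

$$\frac1\eta\sum_i\pi_i\Delta_iV_0=-\nu^TL\nu+2x^TL\nu-P^TAP+\sum_i\big((\alpha-2)D_i+\alpha D_i'\big).\tag{19}$$

Next, $\Delta_i\nu=\eta\big(x_i(I-2\sigma_\mu L)e_i+2\sigma_\mu u^i\big)$ with $u^i=y_iLe_i+q_ie_i$. By (4), $I-2\sigma_\mu L$ is nonexpansive. Since $\|Le_i\|^2+1\le\lambda^2$, (4) also gives

$$\sigma_\mu\|u^i\|^2\le\sigma_\mu(\sigma_z\|Le_i\|^2+\sigma_g)D_i'\le\rho^2D_i'.$$

The coefficient of $\eta^2$ in $\Delta_iV_1$ is thus at most

$$|x_i|\|u^i\|+\sigma_\mu\|u^i\|^2+\tfrac12a_iq_i^2\le\tfrac\rho2(D_i+5D_i').$$

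Together with $\nu^Tu^i+a_iP_iq_i=-D_i'$, this yields

$$\frac1\eta\Delta_iV_1\le D_i-x_i(L\nu)_i-D_i'+\rho\alpha(D_i+5D_i').\tag{20}$$

Let $\theta=2-(1+2\rho)\alpha$. By (18), $0<\theta<2$, so $V=V_0+\theta V_1$ is positive definite. Put $t_i=\theta\pi_i$. Combine (19) and (20), use $\nu^TL\nu\ge\sigma_\mu\|L\nu\|^2/\rho$, and complete the square in each $(L\nu)_i$. The result is

$$\begin{aligned}
\frac1\eta\sum_i\pi_i\Delta_iV\le&-\sum_i\Big[2-t_i-\frac\rho4(2-t_i)^2-\alpha(1+\rho t_i)\Big]D_i\\
&-\sum_i\big[t_i(1-5\rho\alpha)-\alpha\big]D_i'.
\end{aligned}$$

The first bracket decreases with $t_i$. At $t_i=\theta$ it equals $\rho\alpha^2(1+2\rho)(3-2\rho)/4>0$. The second bracket is positive because $t_i\ge\theta/r$ and, by (18),

$$\theta(1-5\rho\alpha)>2-(1+12\rho)\alpha\ge r\alpha.$$

Hence $\mathbb EV(w^+)\le V(w)-c\operatorname{dist}(w,Z_F)^2$. Every update commutes with translation by $Z_F$, so the form $\min_{w'\in Z_F}V(w+w')$ has the required property on the subspace considered.

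In general, $(I-I_F)P$ enters the other coordinates as an additive input. Its own mean square contracts, since $0<\eta<2$. Adding a large multiple of $\|(I-I_F)P\|^2$ gives $W_F$. ∎

### B. Convergence with capacity constraints

We first record the basic inequality of the splitting used in [1]. For the constrained map (2), the three components of $\Phi d$ are

$$-L\mu+L(z+y)+(P+q),\qquad -L(\mu+x),\qquad -AP-(\mu+x)-(\mathsf n-\mathsf n^*).$$

Here $\mathsf n$ and $\mathsf n^*$ are normal vectors of $\Omega$ at the projected point and at $P^*$. Monotonicity of the normal cone gives

$$(w+d)^T\Phi d\le-\mu^TL(\mu+x)-P^TA(P+q).\tag{21}$$

**Theorem 5.** Suppose Assumption 1 holds, the step sizes are $\rho$-admissible, the rates lie in $[1/r,1]$, and $\eta$ satisfies (18). Then ASDPD converges. Consequently, for $r>1$,

$$\boxed{\ \frac4{r+1+12\rho}\ \le\ \eta^*(r,\rho)\ \le\ \frac4r\ }\tag{22}$$

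*Proof.* We identify states that differ by a constant shift of $z$, so that the equilibrium is unique.

**Step 1: Local convergence.** Choose $\delta>0$ such that (3) coincides with $\Sigma_F$ on $\{W_F\le\delta\}$. Start in $\mathcal O=\{W_F<\delta/2\}$. By Lemma 4 and the supermartingale maximal inequality, the state stays in $\{W_F\le\delta\}$ forever with probability at least $1/2$. On that event it converges almost surely.

**Step 2: Reachability.** Completing squares in (21) and using (4), we have

$$w^T\Phi d\le-\|d\|_\Phi^2+\tfrac14(x^TLx+q^TAq)\le-(1-\rho/2)\|d\|_\Phi^2.$$

The off-diagonal part of $L$ has operator norm at most $\lambda$, so $\sum_i\|E_id\|_\Phi^2\le(1+\rho)\|d\|_\Phi^2$. Condition (18) gives $\eta\le2/(1+6\rho)$, and hence $\eta(1+\rho)<2-\rho$.

At every state, some activation therefore decreases $\|w\|_\Phi^2$ by at least $c\|d\|^2$. Repeating such choices gives a bounded sequence with $d\to0$, which must enter $\mathcal O$. Every finite activation sequence has positive probability, and the updates are continuous. By Step 1, the probability of convergence is bounded away from zero on every compact set of initial states.

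**Step 3: Recurrence.** Since $P+q$ lies in a bounded box and $0<\eta<2$, $P_k$ has a deterministic bound. Put $W=W_\emptyset(\mu,z,0)$. The update of $(\mu,z)$ is that of $\Sigma_\emptyset$ at $(\mu,z,0)$, plus a bounded input. Lemma 4 gives

$$\mathbb EW^+\le(1-c)W+C.$$

To control the common level of $\mu$, set $\tau=\sum_i(\mu_i+\sigma_\mu P_i)/p_i$. Then

$$\mathbb E\Delta\tau=\eta\sigma_\mu\mathbf1^T(P+q),\qquad \mathbb E(\Delta\tau)^2\le C(1+W),$$

and $\nu_i=\tau/\sum_jp_j^{-1}+O(1+\sqrt W)$ for all $i$.

If $\tau\ge C(1+\sqrt W)$ with $C$ large, every projection returns its lower limit. Then $\mathbf1^T(P+q)=\mathbf1^T(\underline P-P^*)<0$. For $\tau\le-C(1+\sqrt W)$, it equals $\mathbf1^T(\overline P-P^*)>0$. In all cases, it follows that

$$\mathbb E\Delta(\tau^2)\le-c|\tau|+C(1+W).$$

For large $C'$, the nonnegative function $\tau^2+C'W$ has drift at most $-1$ outside a compact set. That set is therefore visited infinitely often, almost surely.

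By Step 2, the conditional probability of convergence given the past exceeds a fixed positive number at every visit. By Lévy's zero-one law, it tends to the indicator of convergence. That indicator must be one almost surely. Finally, (22) follows from this and Theorem 3. ∎

**Remark 2.** By (22), a guarantee for all problems requires $\eta$ times the fastest rate to be at most four times the slowest rate. Although no MG waits, the slowest one still limits the relaxation that any MG can accumulate per unit time. This does not contradict [1, Theorem 3]. It shows that the uniform activation assumed there cannot be dropped.

### C. Removing the dependence on the rates

The nearly linear costs in Section V are essential, as the next result shows. Its proof uses the reweighting idea of [8], [9].

**Theorem 6.** Suppose Assumption 1 holds, the step sizes are $\rho$-admissible, $\sigma_\mu\le2a_{\min}$, and $0<\eta(1+\rho)<2-5\rho/2$. Then ASDPD converges for arbitrary positive rates.

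*Proof.* Let $\Phi_0$ be $\Phi$ with its two $L$ blocks replaced by zero. It is block diagonal over the MGs. By (4), $(1-\rho)\Phi\preceq\Phi_0\preceq(1+\rho)\Phi$. From (21) and $Lz=x/\sigma_\mu+L\mu-P$,

$$\begin{aligned}
w^T\Phi_0d&\le-\|d\|_\Phi^2-\mu^TL(\mu+2x+y)-P^T(AP+Aq-x)-\|x\|^2/\sigma_\mu\\
&\le-\|d\|_\Phi^2+\frac\lambda4\|2x+y\|^2+\frac12q^TAq+\Big(\frac1{2a_{\min}}-\frac1{\sigma_\mu}\Big)\|x\|^2\\
&\le-(1-5\rho/4)\|d\|_\Phi^2.
\end{aligned}$$

For $V=\sum_i\|E_iw\|_{\Phi_0}^2/p_i$, we obtain

$$\mathbb E\Delta V=2\eta w^T\Phi_0d+\eta^2\|d\|_{\Phi_0}^2\le-c\|d\|^2.$$

Almost surely, $w_k$ is thus bounded and $d(w_k)\to0$. Every cluster point is an equilibrium, and all equilibria have the same $(\mu,P)$ components. ∎

For instance, $\rho\le1/4$ and $\sigma_\mu\le2a_{\min}$ permit every $\eta\le1$ at any rate ratio.

## VII. Conclusion

We have determined the critical relaxation of ASDPD under non-identical random sampling rates. For nondegenerate problems without delay, it lies between $4/(r+1+12\rho)$ and $4/r$. Unequal rates alone can therefore destroy convergence, and on large networks this can happen at small relaxations whatever the graph. Choosing small step sizes, with the multiplier step matched to the cost curvature, removes the restriction.

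The additive gap in (22) remains open. The results do not cover degenerate demands, deterministic periodic clocks, or the real-time variant of [1] that uses the physical network as a solver.
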